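\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pb}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zk}{\mathring{\mathbb Z}^k}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact variable selection in sparse nonparametric models\\ with non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ variables is a sum of $\binom dk$ smooth $k$-variate components, most of which vanish. Its Fourier coefficients are observed with independent errors of intensity $\eps$. For Gaussian errors, the sharp boundary for exact selection of the nonzero components was found by Stepanova and Turcicova. We extend their result to error distributions with a finite moment of order greater than four. Neither a density nor symmetry is required. The distribution enters the boundary through a single functional $K$, which equals one in the standard Gaussian case. Whenever $K$ is finite, the boundary is sharp and is attained by a selector that adapts to both the sparsity and the error distribution. The least favourable prior is generated by a L\'evy process, and $\chi^2$-type statistics have to be replaced by statistics with other scores. For fixed $k$ and for Weibull-type or power tails, we also determine the selection boundary in higher dimensions, where isolated large errors change its form.

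\medskip
\textit{2020MSC}: Primary: 62G08, Secondary: 62G20, 62C20, 60F10
\end{abstract}

\section{Introduction}

Let an unknown function $f\in L_2([0,1]^d)$ be observed as
\begin{equation}\label{model1}
X_\eps=f+\eps W,
\end{equation}
where $\eps\to0$ and $d=d_\eps\to\infty$. We assume that the Fourier coefficients of the noise $W$ are independent copies of a random variable $\xi$ with a fixed distribution $G$. The choice $G=N(0,1)$ gives Gaussian white noise. Any other $G$ with mean zero and unit variance gives a noise with the same covariance operator.

For $1\le k\le d/2$, let $\mathcal U_{k,d}$ be the family of $k$-element subsets of $\{1,\dots,d\}$. The signal is taken to have the sparse ANOVA form
\[
f(\mathbf x)=\sum_{u\in\mathcal U_{k,d}}\eta_uf_u(\mathbf x_u),\qquad \eta_u\in\{0,1\},\qquad \int_0^1f_u(\mathbf x_u)\,dx_j=0\quad(j\in u).
\]
Throughout, we write
\[
N=\binom dk,\qquad L=\log N,\qquad z_\beta=\sqrt2\,(1+\sqrt{1-\beta}),
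\]
where $\beta\in(0,1)$ is fixed and the number of active components is $s=\sum_u\eta_u\sim N^{1-\beta}$. The aim is to estimate $\eta=(\eta_u)$ so that the expected number of errors tends to zero.

It is helpful to recall the vector model $X_u=\mu\eta_u+\xi_u$. For Gaussian errors, exact selection becomes possible at $\mu=z_\beta\sqrt L$, see \cite{BNST,GJWY}. The effect of the error distribution in this model is well studied \cite{BMNT,GS,MS}. For example, if the error density is proportional to $\exp(-|x|^\gamma)$ with $\gamma\geq 1$, the critical value is $(1+(1-\beta)^{1/\gamma})L^{1/\gamma}$.

For the functional model with Gaussian noise, Stepanova and Turcicova \cite{ST} proved that components of norm at least $r$ in a Sobolev ball can be selected exactly above the boundary
\begin{equation}\label{gauss}
a(r)=z_\beta\sqrt L,
\end{equation}
and cannot be selected exactly below it. Here $a(r)$ is the value of the extremal problem (\ref{a}) below. They assumed that $L=o(\log\eps^{-1})$ and, for growing $k$, that $k=o(d)$ and $\log\log d=o(k)$. The case $k=1$ goes back to \cite{ISt}, see also \cite{BS}, and components of different orders are treated in \cite{ST2}. Related detection problems are studied in \cite{GI,IS15,KG}. All these works concern Gaussian noise. Marteau and Sapatinas \cite{MaS} studied detection of a single signal when only the fourth moments of the noise are controlled. Their results are rates for the worst case over a class of possibly dependent noises. We are not aware of a sharp selection boundary in the functional model for any non-Gaussian $G$.

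In this article we show that (\ref{gauss}) is a special case of the boundary
\begin{equation}\label{general}
\sqrt{K(G)}\;a(r)=z_\beta\sqrt L,\qquad
K(G)=\sup_\psi\frac{2}{\var\psi(\xi)},
\end{equation}
where the supremum is over smooth $\psi$ such that $\E\psi(\xi+t)-\E\psi(\xi)\ge t^2$ for all real $t$. The result covers the whole range of $d$ and $k$ in \cite{ST} and needs only a moment of order greater than four. The functional $K$ is not the Fisher information. For instance, the hyperbolic secant distribution has the same variance as $N(0,1)$ and a larger Fisher information, yet $K=1/2$, so selection is harder.

The main new step is the lower bound. The Gaussian proofs put random signs on small coefficients. We instead interpret the dual of the variational problem in (\ref{general}) as the generator of a L\'evy process, and draw the coefficients from this process at small times.

We then determine what replaces (\ref{general}) when $d$ is too large for the tails of $G$. For Weibull-type tails we obtain a sharp boundary for all $d$ for which the critical radius tends to zero. For power tails of any index other than four we obtain matching conditions with no restriction on the growth of $d$.

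\subsection{Regularity conditions}

Put $\Zk=(\mathbb Z\setminus\{0\})^k$. In the trigonometric basis, $f_u$ is described by its coefficients $\theta_u=(\theta_{u,\ell})_{\ell\in\Zk}$. Fix $\sigma>0$ and set $c_\ell=(2\pi|\ell|)^\sigma$, where $|\ell|$ is the Euclidean norm. The smallest $c_\ell$ is $c_{\min}=(2\pi\sqrt k)^\sigma$. As in \cite{ST}, each $\theta_u$ belongs to
\[
\Theta(r)=\Big\{\theta:\ \sum_\ell c_\ell^2\theta_\ell^2\le1,\ \sum_\ell\theta_\ell^2\ge r^2\Big\},\qquad 0<r<1/c_{\min}.
\]

\subsection{Problem statement}

In terms of coefficients, (\ref{model1}) means that we observe
\begin{equation}\label{model2}
X_{u,\ell}=\eta_u\theta_{u,\ell}+\eps\xi_{u,\ell},\qquad u\in\mathcal U_{k,d},\quad\ell\in\Zk,
\end{equation}
with independent $\xi_{u,\ell}\sim G$. A selector is a measurable function $\hat\eta$ of the data with values in $\{0,1\}^N$. Its maximum Hamming risk and the minimax risk are
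\[
R(\hat\eta,r)=\sup_{\eta:\,\sum\eta_u=s}\ \sup_{\theta_u\in\Theta(r)}\E\sum_u|\hat\eta_u-\eta_u|,\qquad R^*(r)=\inf_{\hat\eta}R(\hat\eta,r).
\]
We ask for which $r=r_\eps$ one has $R^*(r_\eps)\to0$. Our selectors apply one test to each block $(X_{u,\ell})_\ell$, so that
\begin{equation}\label{risk}
R(\hat\eta,r)\le N\Pb_0(\hat\eta_u=1)+s\sup_{\theta\in\Theta(r)}\Pb_\theta(\hat\eta_u=0),
\end{equation}
where $\Pb_\theta$ is the law of a block with signal $\theta$. The upper bounds therefore hold simultaneously for all patterns with at most $2s$ active components. The lower bounds hold even when $s$ is known.

\subsection{Notation}

Limits are taken as $\eps\to0$ unless stated otherwise. The letters $c,C$ denote positive constants that do not depend on $\eps$. We write $\|\cdot\|$ for the $\ell_2$-norm, $\|\cdot\|_G$ for the norm of $L_2(G)$, and $|P\wedge Q|$ for the total mass of the minimum of two finite measures. Within a block we drop the index $u$ and put
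\[
Y_\ell=X_\ell/\eps,\qquad t_\ell=\theta_\ell/\eps,\qquad \rho=r/\eps.
\]

\section{Construction of an exact selector}

The weights of our statistics come from the classical extremal problem of minimax testing (see \cite{Er,IS03}):
\begin{equation}\label{a}
a^2(r)=a^2_{\eps,k}(r)=\frac1{2\eps^4}\inf_{\theta\in\Theta(r)}\sum_\ell\theta_\ell^4 .
\end{equation}
Let $\theta^*(r)$ be the nonnegative minimizer. Let $\omega_\ell(r)$ be proportional to $\theta^*_\ell(r)^2$, with $\sum_\ell\omega_\ell^2(r)=1$. For fixed $k$ and $r\to0$, Theorem 4 of \cite{IS05}, as quoted in \cite{ST}, gives
\begin{equation}\label{aek}
a(r)\sim C(\sigma,k)\,r^{2+k/(2\sigma)}\eps^{-2},\qquad
C^2(\sigma,k)=\frac{\pi^k(1+2\sigma/k)\Gamma(1+k/2)}{(1+4\sigma/k)^{1+k/(2\sigma)}\Gamma^k(3/2)}.
\end{equation}

Next we choose the scores. Let $\Psi$ be the space of functions $\psi\in C^2(\mathbb R)$ for which $\psi''(x)$ has a finite limit $\psi''(\infty)$ as $|x|\to\infty$. Suppose that $\E\xi^4<\infty$. We call $\psi\in\Psi$ \emph{admissible} if
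\[
\E\psi(\xi)=0\qquad\text{and}\qquad\E\psi(\xi+t)\ge t^2\quad\text{for all }t\in\mathbb R,
\]
and we define
\begin{equation}\label{K}
K=K(G)=\sup\big\{2/\|\psi\|_G^2:\ \psi\text{ is admissible}\big\}\in(0,\infty].
\end{equation}
The function $(x-\E\xi)^2-\var\xi$ is admissible. This gives the first of the inequalities
\begin{equation}\label{Kbounds}
\frac{2}{\var\,(\xi-\E\xi)^2}\le K\le2\int\frac{(p(x-1)-p(x))^2}{p(x)}\,dx.
\end{equation}
The second holds if $G$ has a positive density $p$. It is the Chapman--Robbins argument: apply the Cauchy--Schwarz inequality to $1\le\E\psi(\xi+1)-\E\psi(\xi)$.

Fix a countable subset of $\Psi$ whose second derivatives are dense in $\{\psi'':\psi\in\Psi\}$ for the uniform norm. Let $(\varphi_j,z_j)_{j\ge1}$ enumerate all pairs formed by an element of this subset and a positive rational number. Put
\[
\psi_j(x)=\varphi_j(x)-\E\varphi_j(\xi)-(x-\E\xi)\E\varphi_j'(\xi).
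\]
Let $r_j$ solve $a(r_j)=z_j\sqrt L$. Indices $j$ for which there is no solution are skipped. Define
\[
S_{u,j}=\sum_\ell\omega_\ell(r_j)\,\psi_j(X_{u,\ell}/\eps),
\]
and let $Q_j$ be the smallest number with $\Pb_0(S_{u,j}>Q_j)\le1/(NL^2)$. Our selector is
\begin{equation}\label{selector}
\hat\eta_u=\max_{1\le j\le L}\one(S_{u,j}>Q_j),\qquad u\in\mathcal U_{k,d}.
\end{equation}
The use of a grid of radii to adapt to $\beta$ is borrowed from \cite{ISt,ST}.

\begin{remark}\label{unknown}
The distribution $G$ need not be known. Since $\theta_{u,\ell}\to0$ as $|\ell|\to\infty$, the empirical distributions of $X_{u,\ell}/\eps$, $|\ell|\le m$, converge weakly to $G$ almost surely as $m\to\infty$, for any fixed $u$ and $\eps$. Substituting this limit for $G$ in {\rm(\ref{selector})} gives a selector that depends only on the data and on $\eps,\sigma,k,d$, and that coincides with {\rm(\ref{selector})} almost surely.
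\end{remark}

\section{Main results}

In all statements $G$, $\beta$ and $\sigma$ are fixed, $d\to\infty$, and $1\le k\le d/2$.

\subsection{The case of a general noise distribution}

We work under any one of the following conditions.
\begin{itemize}
\item[(A)] $\E|\xi|^q<\infty$ for some $q>4$, and $L=o(\log\eps^{-1})$.
\item[(B)] $\E e^{c|\xi|^\gamma}<\infty$ for some $c>0$ and $\gamma\in(0,2]$, and $k+\log L=o(\log\eps^{-1})$.
\item[(C)] $\xi$ is as in (B), $k$ is fixed, and $L=o\big(\eps^{-\gamma k/(k+(4-\gamma)\sigma)}\big)$.
\end{itemize}
In (A) and (B), $k$ may be fixed or growing. Since $N\ge2^k$, condition (A) also implies $k+\log L=o(\log\eps^{-1})$.

\begin{theorem}\label{T1}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, and let
\begin{equation}\label{up}
\liminf_{\eps\to0}\frac{a(r_\eps)}{\sqrt{\log\binom dk}}>\frac{\sqrt2\,(1+\sqrt{1-\beta})}{\sqrt{K(G)}},
\end{equation}
where the right-hand side is zero if $K(G)=\infty$. Then the selector {\rm(\ref{selector})} satisfies $R(\hat\eta,r_\eps)\to0$.
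\end{theorem}

The constant in (\ref{up}) cannot be improved, even by a selector that knows $G$ and $s$.

\begin{theorem}\label{T2}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, let $K(G)<\infty$, and let
\begin{equation}\label{low}
\limsup_{\eps\to0}\frac{a(r_\eps)}{\sqrt{\log\binom dk}}<\frac{\sqrt2\,(1+\sqrt{1-\beta})}{\sqrt{K(G)}}.
\end{equation}
Then $R^*(r_\eps)\ge N^c$ for some $c>0$ and all small $\eps$.
\end{theorem}

\begin{remark}
We check in Section {\rm\ref{ex}} that $K(N(0,1))=1$. Thus case {\rm(A)} already contains the selection boundary of Theorems {\rm1--4} of {\rm\cite{ST}}, without the restrictions $k=o(d)$ and $\log\log d=o(k)$. If $K(G)=\infty$, Theorem {\rm\ref{T1}} gives exact selection at every positive multiple of $\sqrt L$. We do not locate the boundary in that case.
\end{remark}

\subsection{The case of Weibull-type tails}

Let $k$ be fixed. Suppose that $G$ has a continuous positive density $p$ with
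\begin{equation}\label{weib}
-\log p(x)\sim|x|^\gamma\quad\text{as }|x|\to\infty,\qquad0<\gamma<2.
\end{equation}
Then $K<\infty$ by (\ref{Kbounds}). Two radii now compete. One belongs to signals spread over many coefficients, and the other to a single spike:
\[
r_D=\Big(\frac{\eps^2\sqrt L}{\sqrt K\,C(\sigma,k)}\Big)^{\nu/2},\qquad r_S=\eps L^{1/\gamma},\qquad\text{where }\nu=\frac{4\sigma}{4\sigma+k}.
\]
Define $r^*_\eps>0$ by
\begin{equation}\label{rstar}
(r_\eps^*)^2=\max_{\substack{0\le x\le1\\0\le y\le1-\beta}}\Big\{r_D^2\big(\sqrt{2x}+\sqrt{2y}\big)^\nu+r_S^2\big[(1-x)^{1/\gamma}+(1-\beta-y)^{1/\gamma}\big]^2\Big\}.
\end{equation}
Note that $r^*_\eps\asymp r_D+r_S$, and that $r^*_\eps\to0$ if and only if $L=o(\eps^{-\gamma})$.

\begin{theorem}\label{T3}
Let $k$ be fixed, let {\rm(\ref{weib})} hold, and let $L=o(\eps^{-\gamma})$. There is a selector $\tilde\eta$, depending on neither $\beta$ nor $r_\eps$, such that $R(\tilde\eta,r_\eps)\to0$ whenever $\liminf r_\eps/r^*_\eps>1$. If $\limsup r_\eps/r_\eps^*<1$, then $R^*(r_\eps)\to\infty$.
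\end{theorem}

\begin{remark}
The restriction on $L$ in {\rm(C)} says precisely that $r_S=o(r_D)$, and then {\rm(\ref{rstar})} reduces to {\rm(\ref{general})}. If $r_D=o(r_S)$, then $r^*_\eps\sim(1+(1-\beta)^{1/\gamma})r_S$, as in the vector model. Hence the exponent in {\rm(C)} is optimal for $\gamma<2$. The competition between a Gaussian deviation and one large summand is familiar from Nagaev's work on sums of independent variables {\rm\cite{Na}}.
\end{remark}

\subsection{The case of power tails}

Now suppose that $G$ has a density with
\begin{equation}\label{par}
c(1+|x|)^{-\alpha-1}\le p(x)\le C(1+|x|)^{-\alpha-1},\qquad x\in\mathbb R,
\end{equation}
for some $\alpha>0$. If $\alpha>4$, then $K<\infty$ by (\ref{Kbounds}).

\begin{theorem}\label{T4}
Let $k$ be fixed, let {\rm(\ref{par})} hold, let $r_\eps\to0$, and let $d\to\infty$ at any rate. Put $\Pi_\eps=Nr_\eps^{-k/\sigma}(\eps/r_\eps)^\alpha$.
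\begin{itemize}
\item[\rm(i)] If $\liminf\Pi_\eps>0$, then $\liminf R^*(r_\eps)>0$.
\item[\rm(ii)] If $\Pi_\eps\to0$ and $\alpha<4$, then $R^*(r_\eps)\to0$.
\item[\rm(iii)] If $\Pi_\eps\to0$ and $\alpha>4$, then $R^*(r_\eps)\to0$ under {\rm(\ref{up})} and $R^*(r_\eps)\to\infty$ under {\rm(\ref{low})}.
\end{itemize}
\end{theorem}

\begin{remark}
If $a(r_\eps)\asymp\sqrt L$, then $\Pi_\eps\asymp N(r_\eps/\eps)^{4-\alpha}/L$. For $\alpha\le4$ this tends to infinity, so no moment of order less than four suffices in {\rm(A)}. For $\alpha>4$, the boundary {\rm(\ref{general})} breaks down when $N$ reaches $\eps^{-(\alpha-4)k/(4\sigma+k)}$, up to logarithmic factors. Thus $o(\log\eps^{-1})$ in {\rm(A)} cannot be replaced by $O(\log\eps^{-1})$.
\end{remark}

\section{Examples}\label{ex}

\textit{Gaussian noise.} An admissible $\psi$ has $\E\psi''(\xi)\ge2$. Integration by parts and the Cauchy--Schwarz inequality give
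\[
2\le\E(\xi^2-1)\psi(\xi)\le\sqrt2\,\|\psi\|_G.
\]
Together with (\ref{Kbounds}), this gives $K=1$. For other smooth, rapidly decreasing densities the same argument gives $K\le\frac12\int(p'')^2/p$. This integral is the second-order Fisher information \cite{Bo}, and $p''/p$ is the classical score for detecting a weak random signal \cite{Ka}.

\smallskip
\textit{Hyperbolic secant noise.} Let $p(x)=\frac12\operatorname{sech}(\pi x/2)$. The variance is $1$ and the characteristic function is $\operatorname{sech}$. The identity $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$ gives $(x^2-1)p=2(p*p*p-p)$. Hence, for admissible $\psi$ and independent copies $\xi_1,\xi_2$ of $\xi$,
\[
\E(\xi^2-1)\psi(\xi)=2\E\psi(\xi+\xi_1+\xi_2)\ge4,
\]
with equality for $\psi=x^2-1$. Thus $\var\xi^2=4$, $\|\psi\|_G\ge2$, and $K=1/2$. In comparison, the Fisher information is $\pi^2/8$ and $\frac12\int(p'')^2/p=\pi^4/64$. Both exceed $1$.

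\smallskip
\textit{Laplace noise.} Let $p(x)=e^{-|x|}/2$, and let $m\ge0$ be a nonzero smooth function supported in $(0,1/2)$. Since $\E(m-m'')(\xi+t)=m(t)$, the function $\psi_\delta=x^2-2+\delta(m-m'')$ is admissible for $\delta\ge0$. Integration by parts gives
\[
\frac{d}{d\delta}\|\psi_\delta\|_G^2\Big|_{\delta=0}=2\int m(x)(2x-1)e^{-x}\,dx<0.
\]
So the quadratic score does not attain $K$.

\smallskip
\textit{Uniform noise.} Let $G$ be uniform on $[-1,1]$. Take an even $\psi\in\Psi$ with $0\le\psi''\le2/\delta$, such that $\psi(x)=0$ for $|x|\le1-2\delta$ and $\psi''(x)=2/\delta$ for $|x|\ge1-\delta$. Then $\E\psi''(\xi+t)\ge2$ for all $t$, so $\psi-\E\psi(\xi)$ is admissible. Its variance is $O(\delta^3)$ as $\delta\to0$, and therefore $K=\infty$.

\section{Proof of Theorems}

We start with estimates for (\ref{a}) that are uniform in $k$. For $T>c_{\min}$ put
\[
h_\ell=(1-c_\ell^2/T^2)_+,\quad r(T)^2=\frac{\sum h_\ell}{\sum c_\ell^2h_\ell},\quad\kappa=\frac{\sum h_\ell}{\sum h_\ell^2},\quad n=\#\{\ell:h_\ell>0\}.
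\]
We write $\bar\omega=\max_\ell\omega_\ell$. Part (i) of the next lemma is classical.

\begin{lemma}\label{Lext}
{\rm(i)} Every $r\in(0,1/c_{\min})$ equals $r(T)$ for some $T$, and then $\theta^*_\ell(r)^2=r^2h_\ell/\sum h_\ell$. For all $\tilde r$,
\begin{equation}\label{tangent}
\sqrt2\,a(\tilde r)\ge\inf_{\theta\in\Theta(\tilde r)}\sum_\ell\omega_\ell(r)t_\ell^2\ge\sqrt2\,a(r)\big(1+\kappa(\tilde r^2/r^2-1)\big).
\end{equation}
In particular, $a$ is strictly increasing and continuous.

{\rm(ii)} Let $T\ge4^\sigma c_{\min}$, and let $D=C_\sigma4^k$ with $C_\sigma$ large enough, depending only on $\sigma$. Then the four numbers $\kappa$, $T^2r^2$, $n\bar\omega^2$ and $2na^2(r)/\rho^4$ lie in $[1,D]$. For fixed $k$ and $r\to0$, we have $n\asymp r^{-k/\sigma}$.

{\rm(iii)} Let $k+\log L=o(\log\eps^{-1})$ and fix $z>0$. For small $\eps$, the equation $a(r)=z\sqrt L$ has a solution, and this solution satisfies $T\ge4^\sigma c_{\min}$ and $n\ge\eps^{-c}$.
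\end{lemma}

\begin{proof}
Let $r=r(T)$. For $\theta\in\Theta(\tilde r)$,
\[
\|h\|\Big(\sum\theta_\ell^4\Big)^{1/2}\ge\sum h_\ell\theta_\ell^2\ge\tilde r^2-T^{-2}.
\]
For $\tilde r=r$, the stated $\theta^*$ belongs to $\Theta(r)$ and turns both inequalities into equalities, the common value being $r^2/\kappa$. This identifies the minimizer and proves (\ref{tangent}). It also shows that $\sqrt2\,a(r)=\rho^2\|h\|/\sum h_\ell$. The four lower bounds in (ii) follow, for every $T$.

Put $\varrho=T^{1/\sigma}/(2\pi)$, so that $n=\#\{\ell:|\ell|<\varrho\}$. Attach to each such $\ell$ the unit cube that extends from $\ell$ towards the origin. Comparing volumes gives $n\le(C\varrho/\sqrt k)^k$.

Now let $T\ge4^\sigma c_{\min}$, that is, $\varrho\ge4\sqrt k$. Counting points in the inscribed cube gives $n\ge(\varrho/\sqrt k)^k$. Given $\ell$ with $|\ell|<\varrho$, keep the signs, replace each $|l_j|$ by $\lceil|l_j|/4\rceil$, and then increase $|l_1|$ by $\lceil\varrho/8\rceil$. This map is at most $4^k$-to-one, and its values have norms in $[\varrho/8,7\varrho/8]$. Hence
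\[
\sum h_\ell^2\ge n/D,\qquad\sum h_\ell c_\ell^2/T^2\ge n/D.
\]
Together with $\sum h_\ell^2\le\sum h_\ell\le n$, these bounds give (ii).

The function $r(T)$ is continuous, equals $1/c_{\min}$ for $T$ close to $c_{\min}$, and tends to zero as $T\to\infty$ by (ii). So it takes every value in $(0,1/c_{\min})$. By (\ref{tangent}), $a$ is strictly increasing and is convex in $r^2$. This completes (i).

For (iii), use $\sqrt2\,a(r)\ge\eps^{-2}T^{-2}n^{-1/2}$. If $T\le4^\sigma c_{\min}$, the right-hand side is at least $\eps^{-2+o(1)}\gg\sqrt L$. Since $a(0+)=0$, a solution exists and has $T>4^\sigma c_{\min}$. Then $T\le(2\pi\sqrt k\,n)^\sigma$, and the same inequality gives $n^{2\sigma+1/2}\ge\eps^{-2+o(1)}$.
\end{proof}

For $\psi\in\Psi$ define
\[
A_t\psi=\int_0^1(1-y)\E\psi''(\xi+ty)\,dy,\qquad A_\infty\psi=\psi''(\infty)/2.
\]
The map $t\mapsto A_t\psi$ is continuous on the compact space $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$. Let
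\[
\Psi_0=\{\psi\in\Psi:\E\psi(\xi)=\E\psi'(\xi)=0\}.
\]
By Taylor's formula, $\psi$ is admissible if and only if $\psi\in\Psi_0$ and $\min_tA_t\psi\ge1$. In that case $\lim_{|x|\to\infty}\psi(x)/x^2\ge1$.

We shall split the noise at a level $\tau\to\infty$. Put $\xi_\ell^\bullet=\xi_\ell\one(|\xi_\ell|>\tau)$. Let $\xi^\circ_\ell=\xi_\ell$ if $|\xi_\ell|\le\tau$. Otherwise let $\xi^\circ_\ell$ be a fresh draw from the law of $\xi$ given $|\xi|\le\tau$. The sequences $\xi^\circ$ and $\xi^\bullet$ are then independent.

\begin{lemma}\label{Ldev}
Let $\psi$ be admissible, and put $V=\|\psi\|_G^2$, $\omega=\omega(r)$ and $b=\sqrt2\,a(r)$. Let $\tau\to\infty$ satisfy
\begin{equation}\label{tau}
n\E\xi^2\one(|\xi|>\tau)=O(\tau^2L).
\end{equation}
All sequences below are restricted to the support of $\omega$.

{\rm(i)} For fixed $H$ there is $\Delta=o(\sqrt L)+O(\bar\omega\tau^2L)$ such that, for $0\le x\le3$ and $\max|t_\ell|\le H\tau$, each of the events
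\begin{gather*}
\sum\omega_\ell\psi(\xi^\circ_\ell)>\sqrt{2VLx}+\Delta,\\
\sum\omega_\ell\psi(\xi_\ell^\circ+t_\ell)<(1-\tau^{-2})\sum\omega_\ell t_\ell^2-\sqrt{2VLx}-\Delta
\end{gather*}
has probability at most $N^{-x}$.

{\rm(ii)} Suppose also that $b\ge c\sqrt L$ and $\bar\omega\tau^2L=o(b)$. Put $S=\sum\omega_\ell\psi(Y_\ell)$. For each $\delta\in(0,1)$ there is $\delta'>0$ such that, for small $\eps$ and $0\le x\le3$, both
\[
\Pb_0\big(S>\sqrt{2VLx}+\delta b\big)\quad\text{and}\quad\sup_{\theta\in\Theta(r)}\Pb_\theta\big(S\le(1-\delta)b-\sqrt{2VLx}\big)
\]
are at most $N^{-x}+\Pb(\bar\omega\|\xi^\bullet\|^2>\delta'b)$.
\end{lemma}

\begin{proof}
(i) Since $|\psi(y)|\le C(1+y^2)$, we have for $|t|\le H\tau$
\[
|\E\psi(\xi^\circ+t)-\E\psi(\xi+t)|\le C\E\xi^2\one(|\xi|>\tau).
\]
By (\ref{tau}), up to an error $O(\bar\omega\tau^2L)$, the first sum has mean zero and the second has mean at least $\sum\omega_\ell t_\ell^2$. The function $y\mapsto\psi(y+t)-\psi(y)$ is Lipschitz with constant $C|t|$. So the standard deviation of the second sum is at most
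\[
\sqrt V+o(1)+C\Big(\bar\omega\sum\omega_\ell t_\ell^2\Big)^{1/2}.
\]
The first sum is the case $t=0$. All summands are bounded by $C\bar\omega\tau^2$. By Bernstein's inequality, a one-sided deviation from the mean exceeds $\sqrt{2Lx}$ standard deviations plus $C\bar\omega\tau^2Lx$ with probability at most $N^{-x}$. It remains to use
\[
C\Big(L\bar\omega\sum\omega_\ell t_\ell^2\Big)^{1/2}\le\tau^{-2}\sum\omega_\ell t_\ell^2+C^2\bar\omega\tau^2L.
\]

(ii) Write $t=t'+t''$ with $t'_\ell=t_\ell\one(|t_\ell|\le H\tau)$. If $H=H(\delta)$ is large, then
\begin{gather*}
\psi(\xi_\ell)\le\psi(\xi^\circ_\ell)+C(\xi^\bullet_\ell)^2,\\
\psi(\xi_\ell+t_\ell)\ge\psi(\xi^\circ_\ell+t'_\ell)+(1-\delta/2)(t''_\ell)^2-C(\xi_\ell^\bullet)^2 .
\end{gather*}
The first inequality follows from the growth bound on $\psi$. For the second, use $\psi(y)\ge(1-\delta/4)y^2-C$. If $\xi^\bullet_\ell=t''_\ell=0$, there is equality. If $\xi_\ell^\bullet=0\neq t_\ell''$, then $|\xi_\ell|\le|t_\ell|/H$ and $\psi(\xi_\ell^\circ)\le Ct_\ell^2/H^2$, which suffices. If $\xi^\bullet_\ell\ne0$, then $\psi(\xi_\ell+t_\ell)\ge(1-\delta/2)t_\ell^2-C\xi_\ell^2$ and $\psi(\xi_\ell^\circ+t'_\ell)\le C\tau^2\le C\xi_\ell^2$.

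Now multiply by $\omega_\ell$, sum, and apply (i) to $t'$. The claim follows because $\Delta=o(b)$ and, by (\ref{tangent}), $\sum\omega_\ell t_\ell^2\ge b$.
\end{proof}

\textit{Proof of Theorem \ref{T1}.}
By the choice of $Q_j$, the first term in (\ref{risk}) is at most $1/L$.

Choose a rational $z$ with $z_\beta/\sqrt K<z<\liminf a(r_\eps)/\sqrt L$, and an admissible $\psi$ with $V=\|\psi\|_G^2<2z^2/z_\beta^2$. If $\sup|\varphi_j''-\psi''|\le\delta$, then $|\psi_j(x)-\psi(x)|\le C\delta(1+x^2)$ and $\psi_j/(1-\delta/2)$ is admissible. We may therefore assume that, for some fixed $j$, $z=z_j$ and $\psi$ is a positive multiple of $\psi_j$. Such a multiple does not change the $j$th test.

We apply Lemma \ref{Ldev}(ii) with $r=r_j$. This radius exists by Lemma \ref{Lext}(iii) under (A) and (B), and by (\ref{aek}) under (C). We have $r_j\le r_\eps$ and
\begin{equation}\label{margin}
b\ge(1+c)\sqrt{2VL}\,(1+\sqrt{1-\beta}).
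\end{equation}

Under (A), take $\tau=n^\iota$ with $1/q<\iota<1/4$. Under (B), do the same with $q=6$. Then (\ref{tau}) holds. Since $n\ge\eps^{-c}$ and $DL=\eps^{-o(1)}$, we have $\bar\omega\tau^2L\to0$. Moreover, $\Pb(\xi^\bullet\ne0)\le n\Pb(|\xi|>\tau)$. This is at most $Cn^{1-q\iota}$ under (A), and at most $Cn\exp(-cn^{\iota\gamma})$ under (B). In both cases it is $o(N^{-2})$.

Under (C), relation (\ref{aek}) gives $r\to0$ and $\rho^\gamma/L\to\infty$. Take $\tau=(\rho^2/L)^{1/4}\to\infty$. Lemma \ref{Lext}(ii) gives $n\asymp L\tau^8$ and $\bar\omega\asymp b/\rho^2$. Hence (\ref{tau}) holds and $\bar\omega\tau^2L\asymp b/\tau^2$. Since $\|\xi^\bullet\|^\gamma\le\sum|\xi_\ell^\bullet|^\gamma$, the exponential Markov inequality gives
\[
\Pb(\bar\omega\|\xi^\bullet\|^2>\delta'b)\le\exp\big(-c\rho^\gamma+Cne^{-c\tau^\gamma}\big)=o(N^{-2}).
\]

In all cases, Lemma \ref{Ldev}(ii) with $x=1+\delta$ shows that the critical value of $S$ is at most $\sqrt{2VL(1+\delta)}+\delta b$. For small $\delta$, by (\ref{margin}), this is less than $(1-\delta)b-\sqrt{2VL(1-\beta+\delta)}$. The same lemma with $x=1-\beta+\delta$ then bounds the second term in (\ref{risk}) by $O(N^{-\delta})$. \qed

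\medskip
The lower bounds rest on three lemmas. The first is a version of the reductions to two-point testing in \cite{BMNT,BNST}. For a prior $\pi$ on the signal of one block, let $\Pb_\pi$ be the resulting law of the block.

\begin{lemma}\label{Lover}
Let $\pi$ be supported on $\Theta(r)$, and put $m=|(N-s)\Pb_0\wedge s\Pb_\pi|$. Then
\[
R^*(r)\ge\max\big\{(1-e^{-m})^2,\ m-\sqrt{m/2}\big\}.
\]
\end{lemma}

\begin{proof}
Assume $m>0$, and write the minimum of the two measures as $mQ$. Draw $\eta$ uniformly among the patterns with $s$ ones, and draw the $\theta_u$ independently from $\pi$. An inactive block can be generated by sampling from $Q$ with probability $m/(N-s)$, and from a residual law otherwise. The same holds for an active block, with probability $m/s$.

Mark the blocks sampled from $Q$. The numbers $U_0$ and $U_1$ of marked inactive and marked active blocks are independent binomial variables with mean $m$. Reveal the marks and the labels of all unmarked blocks. Given this information and the data, the $U_1$ remaining active labels are placed uniformly among the marked blocks. The Bayes risk is therefore at least $\E\min(U_0,U_1)$. This expectation is at least $\Pb(U_0\ge1)\Pb(U_1\ge1)$, and it equals $m-\frac12\E|U_0-U_1|$. Both bounds follow.
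\end{proof}

The next lemma produces the least favourable prior. The general idea of obtaining priors by dualizing a bias--variance problem appears in \cite{JN,PW}. Its last two steps use the classical facts that adding independent noise does not increase Fisher information, and that Fisher information controls Hellinger distance.

\begin{lemma}\label{Llevy}
Let $\E|\xi|^q<\infty$ for some $q>4$, and let $K<\infty$. There are a L\'evy process $(Z_v)_{v\ge0}$ independent of $\xi$, and constants $b_0\in\mathbb R$ and $\delta\in(0,1]$, such that
\[
\E Z_v=b_0v,\qquad\var Z_v=v,\qquad\E|Z_v|^{2+\delta}\le Cv\quad(0\le v\le1),
\]
and the following holds. Let $\Lambda_v$ be the density, with respect to $G$, of the absolutely continuous part of the law $G_v$ of $\xi+Z_v$. If $\lambda\in\mathbb R$ and $F$ is a bounded Borel function equal to $x^\lambda$ near $x=1$, then
\begin{equation}\label{expansion}
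\E F(\Lambda_v(\xi))=1+\lambda(\lambda-1)Kv^2/4+o(v^2),\qquad v\to0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} If $\psi\in\Psi_0$ and $y=\min_tA_t\psi>0$, then $\psi/y$ is admissible, so $\|\psi\|_G^2\ge2y^2/K$. Hence
\[
2\min_tA_t\psi-\|\psi\|_G^2\le K/2\qquad\text{for all }\psi\in\Psi_0.
\]
The expression $2\int A_t\psi\,\mu(dt)-\|\psi\|_G^2$ is concave in $\psi$. It is affine and weakly continuous in $\mu$ on the compact convex set of probability measures on $\overline{\mathbb R}$. By the minimax theorem \cite{Fan}, there is one $\mu$ for which it is at most $K/2$ for all $\psi\in\Psi_0$. Optimizing over multiples of $\psi$ gives
\[
\Big|\int A_t\psi\,\mu(dt)\Big|\le\sqrt{K/2}\,\|\psi\|_G,\qquad\psi\in\Psi_0 .
\]
By the Riesz theorem, this functional equals $\E g(\xi)\psi(\xi)$ for some $g$ in the $L_2(G)$-closure of $\Psi_0$ with $\|g\|_G^2\le K/2$. In particular, $\E g(\xi)=0$. For admissible $\psi$ we get $1\le\|g\|_G\|\psi\|_G$, so $\|g\|^2_G=K/2$. Put $b_0=\E\xi g(\xi)$. Subtracting an affine function from a general $\psi\in\Psi$, we obtain
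\begin{equation}\label{dual}
b_0\E\psi'(\xi)+\int A_t\psi\,\mu(dt)=\E g(\xi)\psi(\xi),\qquad\psi\in\Psi.
\end{equation}

\emph{Step 2: the process.} Take a convex $\varphi\in C^2$ that vanishes on $[-1,1]$ and has $\varphi''=2$ outside $[-2,2]$. Apply (\ref{dual}) to $\psi=x^2\varphi(\cdot/x)$ with $x$ large. Then $A_t\psi\ge0$ for all $t$, and $A_t\psi\ge c$ for $8x\le|t|\le\infty$. Therefore
\[
c\,\mu(8x\le|t|\le\infty)\le C\big(\E\xi^4\one(|\xi|>x)\big)^{1/2}+C\E|\xi|\one(|\xi|>x)\le Cx^{-(q-4)/2}.
\]
Thus $\mu$ is carried by $\mathbb R$, and $\int|t|^\delta\mu(dt)<\infty$ for some $\delta\in(0,1]$.

Let $Z$ be the L\'evy process with $\E Z_1=b_0$, Gaussian variance $\mu\{0\}$, and L\'evy measure $t^{-2}\mu(dt)$ on $t\ne0$. Then $\var Z_v=v$. The L\'evy measure has a finite moment of order $2+\delta$ on $|t|>1$, so $\E|Z_1|^{2+\delta}<\infty$ by \cite[Theorem 25.3]{Sa}. The lower Rosenthal inequality, applied to increments of length $v$, gives
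\[
\lfloor1/v\rfloor\E|Z_v-b_0v|^{2+\delta}\le C\E|Z_1-b_0|^{2+\delta}.
\]
This proves the moment bound.

On $C^2$-functions that vanish at infinity together with two derivatives, the generator of $Z$ is \cite[Theorem 31.5]{Sa}
\[
\mathcal L\psi(x)=b_0\psi'(x)+\int\!\!\int_0^1(1-y)\psi''(x+ty)\,dy\,\mu(dt).
\]
So (\ref{dual}) says that $\E\mathcal L\psi(\xi)=\E g(\xi)\psi(\xi)$. Apply this to $\psi(x)=\E\varphi(x+Z_y)$ with $\varphi\in C_c^\infty$, and integrate over $y$. We get
\begin{equation}\label{flow}
\E\varphi(\xi+Z_v)-\E\varphi(\xi)=\int_0^v\E g(\xi)\varphi(\xi+Z_y)\,dy .
\end{equation}
Both sides are integrals of $\varphi$ against finite signed measures, so (\ref{flow}) extends to all bounded Borel $\varphi$.

\emph{Step 3: differentiability in quadratic mean.} By (\ref{flow}), the measure $\mathfrak m=G+\int_0^1G_y\,dy$ dominates every $G_v$ with $v\le1$. The densities can be written as
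\[
p_v=p_0+\int_0^v\dot p_y\,dy,\qquad\dot p_y(x)=p_y(x)\E[g(\xi)\mid\xi+Z_y=x],
\]
with a jointly measurable version of $\dot p$. By Jensen's inequality, $\int\dot p_y^2/(p_y+e)\,d\mathfrak m\le\|g\|_G^2$ for every $e>0$. Also
\[
\big(\sqrt{p_v+e}-\sqrt{p_0+e}\big)^2\le\frac v4\int_0^v\frac{\dot p_y^2}{p_y+e}\,dy .
\]
Integrate and let $e\to0$. Then $d_v=(\sqrt{p_v}-\sqrt{p_0})/v$ has norm at most $\|g\|_G/2$ in $L_2(\mathfrak m)$.

For bounded continuous $\varphi$, (\ref{flow}) gives $\int\varphi\,d_v(\sqrt{p_v}+\sqrt{p_0})\,d\mathfrak m\to\E g(\xi)\varphi(\xi)$ as $v\to0$. Since $\sqrt{p_v}\to\sqrt{p_0}$ in $L_2(\mathfrak m)$, it follows that
\[
\int d_v\,\varphi\sqrt{p_0}\,d\mathfrak m\to\tfrac12\E g(\xi)\varphi(\xi).
\]
By density in $L_2(G)$, this holds for $\varphi=g$ as well. Together with the norm bound, it implies that $d_v\to g\sqrt{p_0}/2$ in $L_2(\mathfrak m)$.

\emph{Step 4: the expansion.} Put $W_v=\sqrt{\Lambda_v(\xi)}-1$. By Step 3, $W_v/v\to g(\xi)/2$ in mean square. Hence $\E W_v^2\sim Kv^2/8$, and
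\[
\E W_v=-\frac{v^2}2\int d_v^2\,d\mathfrak m\sim-Kv^2/16.
\]
For $w\ge-1$ we can write $F((1+w)^2)=1+2\lambda w+\lambda(2\lambda-1)w^2+w^2F_1(w)$, where $F_1$ is bounded and tends to zero at $0$. The mean square convergence gives $\E W_v^2F_1(W_v)=o(v^2)$. This proves (\ref{expansion}).
\end{proof}

\begin{lemma}\label{Lprior}
Under the assumptions of Lemma {\rm\ref{Llevy}}, there is $c_0>0$ with the following property. Let $v_\ell\ge0$ vanish when $c_\ell>T$, and suppose that
\[
\bar v=\max v_\ell\to0,\qquad\frac K2\sum v_\ell^2\sim z^2L,\qquad\zeta\ge\bar v^{c_0},
\]
where $z>0$ is fixed. Then for small $\eps$ there is a prior $\pi$ under which, almost surely, $t$ vanishes outside the support of $v$ and
\begin{equation}\label{support}
\sum t_\ell^2\ge(1-\zeta)\sum v_\ell,\qquad\sum c_\ell^2t_\ell^2\le\sum c_\ell^2v_\ell+\zeta T^2\sum v_\ell .
\end{equation}
Moreover, for fixed $x,y\ge0$ with $\sqrt{2x}+\sqrt{2y}=z$,
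\begin{equation}\label{overlap}
|N^x\Pb_0\wedge N^y\Pb_\pi|\ge N^{-o(1)}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma \ref{Llevy} and put $c_0=\delta/30$. We may assume that $\zeta=\bar v^{c_0}$. Define $M$ by $M^{2+\delta/2}=L^{-1}\sum v_\ell$. The right-hand side is at least $c/\bar v$. So $M\to\infty$, and $\zeta\ge M^{-\delta/8}$ for small $\eps$.

Let $\pi'$ be the prior under which the $t_\ell$ are independent and distributed as $Z_{v_\ell}\one(|Z_{v_\ell}|\le M)$. Then
\begin{equation}\label{trunc}
\sum\Pb(|Z_{v_\ell}|>M)\le CM^{-2-\delta}\sum v_\ell=o(L).
\end{equation}
Also $|\E t_\ell^2-v_\ell|\le b_0^2v_\ell^2+Cv_\ell M^{-\delta}=o(\zeta)v_\ell$, uniformly in $\ell$. The variables $t_\ell^2$ and $c_\ell^2t_\ell^2/T^2$ lie in $[0,M^2]$. By Bernstein's inequality, (\ref{support}) fails with probability at most
\[
2\exp\Big(-c\zeta^2M^{-2}\sum v_\ell\Big)\le2\exp(-cLM^{\delta/4}).
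\]
This is smaller than every power of $1/N$. Let $\pi$ be $\pi'$ conditioned on (\ref{support}). It then suffices to prove (\ref{overlap}) for $\pi'$. Coordinates with $v_\ell=0$ have the same law under both measures and can be ignored.

Let $\Lambda'_\ell$ be the $G$-density of the absolutely continuous part of the law of $\xi+t_\ell$ under $\pi'$. Then $\int|\Lambda'_\ell-\Lambda_{v_\ell}|\,dG\le2\Pb(|Z_{v_\ell}|>M)$. Take a Lipschitz function $\chi$ with values in $[0,1]$, supported in $[1/2,2]$ and equal to $1$ near $1$. Define the finite measure $Q$ and the variable $\Sigma$ by
\[
Q=\bigotimes_\ell\chi(\Lambda_\ell')\,G,\qquad\Sigma=\sum_\ell\log\Lambda'_\ell(Y_\ell).
\]
Then $Q\le\Pb_0$ and $e^\Sigma Q\le\Pb_{\pi'}$. For each real $\lambda$, the function $F(w)=w^\lambda\chi(w)$ is bounded and Lipschitz. So (\ref{expansion}) and (\ref{trunc}) yield
\[
\frac1L\log\int e^{\lambda\Sigma}\,dQ=\frac1L\sum_\ell\log\E F(\Lambda'_\ell(\xi))\to\frac{\lambda(\lambda-1)z^2}2 .
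\]
In particular, $Q$ has mass $N^{-o(1)}$. The limit is finite and differentiable on $\mathbb R$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\Sigma/L$ satisfies the large deviation principle under the normalized $Q$, with speed $L$ and rate function $w\mapsto(w+z^2/2)^2/(2z^2)$.

At $w=x-y$ the rate equals $x$. Hence, for every $e>0$, the event $|\Sigma/L-(x-y)|<e$ has $Q$-measure at least $N^{-x-o(1)}$. On this event both $N^x\Pb_0$ and $N^y\Pb_{\pi'}$ dominate $N^{x-e}Q$. As $e$ is arbitrary, (\ref{overlap}) follows.
\end{proof}

\textit{Proof of Theorem \ref{T2}.}
Choose $z$ with $\limsup\sqrt{K/L}\,a(r_\eps)<z<z_\beta$, and let $r$ solve $\sqrt K\,a(r)=z\sqrt L$. Let $T$, $\kappa$ and $D$ be as in Lemma \ref{Lext} for this $r$. Since $a(r_\eps)\le(1-c)a(r)$, inequality (\ref{tangent}) gives
\begin{equation}\label{slack}
r_\eps^2\le(1-c/D)\,r^2.
\end{equation}
Put
\[
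v_\ell^*=\theta^*_\ell(r)^2/\eps^2,\qquad\zeta=(\max v_\ell^*)^{c_0},\qquad v_\ell=(1-D\zeta)v^*_\ell.
\]
We have $\max v_\ell^*=\sqrt2\,a(r)\bar\omega$. Under (A) or (B) this is at most $\eps^c$, while $D=\eps^{-o(1)}$. Under (C) it is of order $L/\rho^2\to0$, while $D$ is constant. In all cases $D^2\zeta\to0$.

Thus $K\sum v_\ell^2/2\sim z^2L$, and Lemma \ref{Lprior} applies. By (\ref{support}) and (\ref{slack}), its prior satisfies
\[
\sum\theta_\ell^2\ge(1-2D\zeta)r^2\ge r_\eps^2,\qquad\sum c_\ell^2\theta_\ell^2\le1-D\zeta+\zeta T^2r^2\le1 .
\]
So it is supported on $\Theta(r_\eps)$. Take $x=(z/z_\beta)^2<1$ and $y=(1-\beta)x$ in (\ref{overlap}). The number $m$ in Lemma \ref{Lover} is then at least $N^{(1-\beta)(1-x)-o(1)}$, and the theorem follows. \qed

\medskip
\textit{Proof of Theorem \ref{T3}.}
Put $\rho_D=r_D/\eps$ and $\rho_S=L^{1/\gamma}$. For fixed $z>0$, (\ref{aek}) gives
\begin{equation}\label{az}
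\sqrt K\,a(r_Dz^{\nu/2})\sim z\sqrt L .
\end{equation}

\emph{Lower bound.} Passing to subsequences, we may assume that $r_D/r_S$ converges in $[0,\infty]$. By continuity in (\ref{rstar}), there are fixed positive $x,y,x',y',\delta$ with $x+x'<1$ and $y+y'<1-\beta$ such that, for small $\eps$,
\begin{equation}\label{split}
r_\eps^2\le(1-2\delta)r_D^2z^\nu+r_S^2\big(x'^{1/\gamma}+y'^{1/\gamma}\big)^2,\qquad z=\sqrt{2x}+\sqrt{2y}.
\end{equation}
If $r_D/r_S\to0$, they can be chosen so that (\ref{split}) holds without the first term.

At $\ell_0=(1,\dots,1)$ place the spike $t_{\ell_0}=(x'L)^{1/\gamma}+(y'L)^{1/\gamma}$. It contributes $O(r_S^2)=o(1)$ to $\sum c_\ell^2\theta_\ell^2$. On the unit interval with left endpoint $(x'L)^{1/\gamma}$, the density of $Y_{\ell_0}$ is $N^{-x'+o(1)}$ without the spike and $N^{-y'+o(1)}$ with it. So the two laws of this coordinate satisfy (\ref{overlap}) with $(x',y')$ in place of $(x,y)$. If $r_D/r_S\to0$, set all other coefficients to zero and apply Lemma \ref{Lover}.

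Otherwise $\rho_D^2\ge cL^{2/\gamma}\gg L$. On the remaining coordinates use the prior of Lemma \ref{Lprior} with $v_\ell=(1-\delta)\theta_\ell^*(r_Dz^{\nu/2})^2/\eps^2$ and $\zeta=\bar v^{c_0}$. Here $\bar v=O(L/\rho_D^2)\to0$, and the lemma applies with $(1-\delta)z$ in place of $z$. By (\ref{support}) and (\ref{split}), the combined prior is supported on $\Theta(r_\eps)$. The minimum of two product measures dominates the product of the minima. Hence
\[
|N^{x+x'}\Pb_0\wedge N^{y+y'}\Pb_\pi|\ge N^{-o(1)},
\]
and Lemma \ref{Lover} gives $R^*(r_\eps)\to\infty$.

\emph{Upper bound.} In the variables $Y$, $t$ and $\rho$, the problem involves $\eps$ only through the constraint $\sum c_\ell^2t_\ell^2\le\eps^{-2}$. Decreasing $\eps$ there enlarges the class, increases $\rho_D$, and leaves $\rho_S$ unchanged. We may therefore assume that $\rho_D\ge\rho_S/\log L$. This step does not involve $\beta$, and it changes $r^*_\eps/\eps$ by a factor $1+o(1)$.

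Fix $\delta=1/j$ with an integer $j\ge10$. Fix an admissible $\psi$ such that $V=\|\psi\|_G^2$ satisfies $\sqrt{2/(KV)}\ge1-\delta/8$. For $z\in\{\delta,2\delta,\dots,4\}$ let $\omega^z=\omega(r_Dz^{\nu/2})$, and let $B$ be the union of the supports of these weights. Put $\tau=(\rho_D^2/L)^{1/4}$. Since $\gamma<2$, we have $\tau\ge\rho_D^c$. By Lemma \ref{Lext}(ii),
\begin{equation}\label{sizes}
\#B=O(\rho_D^4),\qquad\bar\omega^z\tau^2L=o(\sqrt L),\qquad\tau^2L=o(\rho_D^2).
\end{equation}
Condition (\ref{tau}) holds as well. Define
\begin{gather*}
S_z=\frac1{\sqrt{VL}}\sum_\ell\omega^z_\ell\,\psi\big(Y_\ell\one(|Y_\ell|\le\tau)\big),\qquad\bar S=\max_z\,(S_z)_+,\\
U=\frac1L\sum_{\ell\in B}|Y_\ell|^\gamma\one(|Y_\ell|>\tau).
\end{gather*}
Select the block if $\bar S^2/2+U>1+\delta$.

Let $U^\bullet=L^{-1}\sum_{\ell\in B}|\xi^\bullet_\ell|^\gamma$. By (\ref{weib}) and (\ref{sizes}), $\E\exp(\lambda LU^\bullet)\to1$ for each $\lambda\in(0,1)$. Thus $\Pb(U^\bullet>x)\le N^{-x+o(1)}$ for $x\geq0$. Suppose that $\Xi\ge0$ is a function of $\xi^\circ$ with $\Pb(\Xi>x)\le CN^{-x}$ for $x\le3$. Independence and a union bound over a fine partition of $[0,x]$ give
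\begin{equation}\label{sum}
\Pb(\Xi+U^\bullet>x)\le N^{-x+o(1)},\qquad0<x\le2,
\end{equation}
uniformly over such $\Xi$.

Put $J=\{\ell\in B:|Y_\ell|>\tau\text{ or }|\xi_\ell|>\tau\}$. Write $t=t'+t''$, where $t''_\ell=t_\ell\one(\ell\in B,\ |t_\ell|>2\tau)$, and put
\[
S_z^\circ=\frac1{\sqrt{VL}}\sum_\ell\omega_\ell^z\psi(\xi^\circ_\ell+t'_\ell).
\]
The support of $t''$ lies in $J$, and $Y_\ell=\xi_\ell^\circ+t'_\ell$ on $B\setminus J$. If $U,U^\bullet\le2$, then $\#J\le4L/\tau^\gamma\le L$. On this event, (\ref{sizes}) and the domination of the $\ell_2$-norm by the $\ell_\gamma$-quasinorm give
\begin{equation}\label{compare}
S_z=S_z^\circ+o(1),\qquad\|t''\|\le\rho_S\big(U^{1/\gamma}+(U^\bullet)^{1/\gamma}\big)+o(\rho_D).
\end{equation}
Both remainders have deterministic bounds that are uniform in $t$.

Suppose first that $t=0$, so that $U=U^\bullet$. By Lemma \ref{Ldev}(i), $\max_zS_z^\circ\le\sqrt{2\Xi}+o(1)$ for a variable $\Xi$ as in (\ref{sum}). By (\ref{compare}), the block is not selected when $\Xi+U^\bullet\le1+\delta/2$. So the first term in (\ref{risk}) tends to zero.

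Now let $\theta\in\Theta(r_\eps)$. Let $z$ be the largest element of $\{0,\delta,\dots,4\}$ with $\rho_D^2z^\nu\le\|t'\|^2$. If $z=0$, put $\Xi=0$. If $z>0$, put $\Xi=\frac12(z-3\delta/4-S_z^\circ)_+^2$. In the latter case $\eps t'\in\Theta(r_Dz^{\nu/2})$, so (\ref{tangent}) and (\ref{az}) give
\[
\frac1{\sqrt{VL}}\sum_\ell\omega_\ell^z(t'_\ell)^2\ge z-\delta/2-o(1).
\]
By Lemma \ref{Ldev}(i), (\ref{sum}) applies to $\Xi$. Hence $\Xi+U^\bullet\le1-\beta+\delta$ outside an event of probability $o(1/s)$.

Suppose that this inequality holds and the block is not selected. Then $\bar S^2/2+U\le1+\delta$, and (\ref{compare}) gives $z\le\bar S+\sqrt{2\Xi}+\delta<4$. By the maximality of $z$ and by (\ref{compare}),
\[
\|t\|^2\le\rho_D^2\big(\bar S+\sqrt{2\Xi}+2\delta\big)^\nu+\Big(\rho_S\big(U^{1/\gamma}+(U^\bullet)^{1/\gamma}\big)+o(\rho_D)\Big)^2 .
\]
Compare this with (\ref{rstar}), taking $x=\min(\bar S^2/2,1)$ and $y=\min(\Xi,1-\beta)$. By uniform continuity, the right-hand side is at most $(1+e_\delta+o(1))(r_\eps^*/\eps)^2$, where $e_\delta\to0$ as $\delta\to0$. For small $\delta$ this contradicts $\liminf r_\eps/r^*_\eps>1$. So the second term in (\ref{risk}) tends to zero for all large fixed $j$.

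Finally, let $\tilde\eta$ select a block if at least one of the rules with $10\le j\le j_\eps$ selects it. Let $j_\eps\to\infty$ so slowly that the sum of the first terms in (\ref{risk}) still tends to zero. This choice involves neither $\beta$ nor $r_\eps$. The second term for $\tilde\eta$ is at most that of any one of these rules. \qed

\medskip
\textit{Proof of Theorem \ref{T4}.}
Write $r=r_\eps$.

(i) Since $R^*$ is nonincreasing, we may replace $r$ by $\max(r,\eps)$ and assume that $\rho\ge1$. The hypothesis is preserved. The number of indices with $c_\ell\le1/(3r)$ is of order $r^{-k/\sigma}$. Keep $n_0$ of them, where $n_0$ is the smaller of this number and $\lfloor\rho^\alpha\rfloor$. Let $\pi$ pick one of the kept indices uniformly and give it a value $t_\ell$ uniform on $[\rho,3\rho]$, all other coefficients being zero. This prior is supported on $\Theta(r)$.

On $I=[3\rho/2,5\rho/2]$, the density of $\xi+t_\ell$ is at least $c/\rho$, whereas $p\asymp\rho^{-\alpha-1}$. Consider the event that one of the $n_0$ kept coordinates of $Y$ falls in $I$. It has $\Pb_0$-probability at least $cn_0\rho^{-\alpha}$, and on it $d\Pb_\pi/d\Pb_0\ge c\rho^\alpha/n_0$. Hence the number $m$ in Lemma \ref{Lover} satisfies
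\[
m\ge c\min(Nn_0\rho^{-\alpha},s)\ge c\min(\Pi_\eps,s),
\]
which proves (i).

In the rest of the proof $\Pi_\eps\to0$, so that $\rho^\alpha\gg N$.

(ii) Let $B=\{\ell:c_\ell\le2/r\}$, and let $t_B$ be the restriction of $t$ to $B$. Then $\#B\asymp r^{-k/\sigma}$, and $\|t_B\|^2\ge3\rho^2/4$ on $\Theta(r)$. Take $\tau=\rho$ and put $\tilde\xi_\ell=\xi_\ell^\circ-\E\xi^\circ$, so that $\E\tilde\xi^4\le C\rho^{4-\alpha}$. Select the block if
\[
\sum_{\ell\in B}\big[(Y_\ell-\E\xi^\circ)^2-\E\tilde\xi^2\big]>\rho^2/5.
\]
Outside an event of probability $O(\#B\,\rho^{-\alpha})=o(1/N)$, we have
\[
\xi=\xi^\circ\text{ on }B,\qquad\Big|\sum_{\ell\in B}(\tilde\xi_\ell^2-\E\tilde\xi^2)\Big|\le\frac{\rho^2}8,\qquad\Big|\sum_{\ell\in B}t_\ell\tilde\xi_\ell\Big|\le\frac{\|t_B\|^2}4 .
\]
These three bounds follow from the union bound, Chebyshev's inequality, and Markov's inequality for the fourth moment, respectively. When they hold, the statistic is at most $\rho^2/8$ for an inactive block and at least $\rho^2/4$ for an active one. Now apply (\ref{risk}).

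(iii) Under (\ref{up}), choose an admissible $\psi$ for which (\ref{margin}) holds with $b=\sqrt2\,a(r)$. Apply Lemma \ref{Ldev}(ii) with $\tau=\rho/L\to\infty$. Its conditions hold, because $n\tau^{-\alpha}\asymp L^\alpha\Pi_\eps/N\to0$ and $\bar\omega\asymp b/\rho^2$. If $\bar\omega\|\xi^\bullet\|^2>\delta'b$, then either some $|\xi_\ell|$ exceeds $c\rho$ or two of them exceed $\tau$. The probability of this is at most
\[
Cn\rho^{-\alpha}+C(n\tau^{-\alpha})^2=o(1/N).
\]
Select the block if $S>b/(1+\sqrt{1-\beta})$. Taking $x=1+\delta$ and $x=1-\beta+\delta$ in the lemma, with $\delta$ small, shows that both terms in (\ref{risk}) tend to zero.

Under (\ref{low}), note that $N\le\rho^\alpha\le\eps^{-\alpha}$, so that $k+\log L=o(\log\eps^{-1})$. The proof of Theorem \ref{T2} in case (A) used only this relation, $K<\infty$, and a moment of order $q>4$. It therefore applies here and gives $R^*(r_\eps)\to\infty$. \qed

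\end{document}
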